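# Hereditary Frank-and-Wolfe sets with regular convex quadratic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set is hereditarily Frank-and-Wolfe if, on its intersection with any polyhedron, every quadratic function which is bounded below attains its infimum. We characterize this property for sets defined by linear inequalities and any number of convex quadratic inequalities, under a regularity assumption which holds for generic linear terms. Two geometric conditions are together necessary and sufficient. No set on which a given group of constraints is active may have a polyhedral asymptote, and the projection along any plane whose section is bounded by an unbounded parabolic arc must be a polyhedron. For intersections of half-spaces, ellipsoids and elliptic paraboloids, regularity and the second condition are automatic. The proof rests on a similar characterization, without any regularity assumption, for maxima of indefinite quadratics. An example shows that regularity cannot be omitted for sets.

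## 1. Introduction

By the theorem of Frank and Wolfe [4], finite infima of quadratic functions on polyhedra are attained. Sets which share this property are called Frank-and-Wolfe sets, or *FW*-sets. Martínez-Legaz, Noll and Sosa [10] asked for a characterization of convex *FW*-sets by their own geometry. For quasiconvex objectives they showed that the absence of flat asymptotes in the sense of Klee [6] is the right condition. For general objectives their criterion is the absence of quadric asymptotes, so that all quadrics in the ambient space have to be examined. A more explicit answer is known for the sum of a compact set and a closed convex cone, which is *FW* exactly when the cone is polyhedral [7, 11].

The first class of feasible sets beyond polyhedra is

$$F=\{x\in P:\ q_i(x)\le 0,\ i=1,\dots,m\}\neq\emptyset, \tag{1}$$

with $P$ a polyhedron and $q_i$ convex quadratic. Existence theorems for such sets usually admit arbitrary additional linear constraints. We therefore call $F$ *hereditarily FW* if $F\cap Q$ is *FW* for every polyhedron $Q$ meeting $F$.

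Luo and Zhang [9] proved this property for $m=1$, and Lee, Li and Pham [8] recently extended their theorem to one convex polynomial constraint. For $m=2$ there are counterexamples [9, 1]. Sufficient conditions for attainment based on asymptotic directions are given in [2]. Del Pia and Sommerfeld [3] study the hereditary property for rational data and integer variables. For rational affine hulls of dimension at least three they characterize it when there are two or more integer variables. They reduce the case of one integer variable to the continuous case, which they do not characterize.

Here we treat the continuous case for arbitrary $m$. The main observation is that linear asymptotes remain the right tool for indefinite objectives, provided they are sought on the nonconvex *strata*

$$F_I=\{x\in F:\ q_i(x)=0\ \text{ for } i\in I\},\qquad I\subset\{1,\dots,m\}.$$

We call (1) *regular* if, for each $i$, either $(\nabla^2q_i)F$ is bounded or $q_i$ strictly decreases along some direction of recession of $F$. Theorem 2 states that for a regular system, $F$ is hereditarily *FW* if and only if

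- **(A)** no stratum $F_I$ has a polyhedral asymptote, and
- **(B)** $F+\Pi$ is a polyhedron for every parabolic plane $\Pi$ of $F$.

Neither condition involves an objective function or an auxiliary quadric.

Sections 2 and 3 define these notions and prove necessity. Section 4 provides tools for sequences which diverge at several different rates. Section 5 contains the main step, an existence theorem for maxima of quadratics. The characterization follows in Section 6, and Section 7 gives examples.

### Notations

The recession cone of $F$ is $0^+F$. A sequence *approaches* a set if its distance to the set tends to $0$. Quadratic functions are polynomials of degree at most two. An index $t$ is *active* for $f=\max_tf_t$ at $x$ if $f_t(x)=f(x)$. We use freely that for $d\in0^+F$ one has $q_i(x+td)=q_i(x)-\alpha_it$ identically, with a constant $\alpha_i\ge0$.

## 2. Polyhedral asymptotes

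**Definition 1.** A polyhedron $Q$ is a *polyhedral asymptote* of a set $V$ if $V\cap Q=\emptyset$ and $\operatorname{dist}(V,Q)=0$. If there is no such $Q$, then $V$ is *asymptote-free*. □

**Lemma 1.** (a) *Asymptote-free sets are closed. Their affine images, affine preimages and intersections with polyhedra are asymptote-free.*

(b) *If $V$ has a polyhedral asymptote, there are a polyhedron $Q'$ and an affine function $a\ge0$ on $Q'$ whose infimum on $V\cap Q'$ is $0$ and is not attained.*

**Proof:** (a) Suppose finitely many affine functions satisfy $\limsup_\nu a_j(x^\nu)\le0$. Then the polyhedron $\{a_j\le0\ \forall j\}$ is nonempty, because affine images of polyhedra are closed, and $x^\nu$ approaches it by Hoffman's error bound [5]. This gives the assertions on images and intersections. For preimages, use that affine images of polyhedra are polyhedra. For closedness, take $Q$ a point.

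(b) Let $x^\nu\in V$ approach the asymptote $Q=\{a_j\le0\ \forall j\}$. We may assume that all $x^\nu$ violate the same set $J$ of inequalities. Reverse these inequalities to obtain $Q'$, and put $a=\sum_{j\in J}a_j$. □

Thus $V$ is asymptote-free exactly when none of its intersections with polyhedra has a flat asymptote.

**Proposition 1.** *If concave quadratics attain their finite infima on all polyhedral sections $F\cap Q$, then* (A) *holds.*

**Proof:** Otherwise apply Lemma 1(b) to a stratum $F_I$. The concave function $a-\sum_{i\in I}q_i$ is positive on $F\cap Q'$ and has infimum $0$. □

## 3. Parabolic planes

**Definition 2.** A two-dimensional linear subspace $\Pi$ is a *parabolic plane* of $F$ if, for some $x_0$, the boundary of $F\cap(x_0+\Pi)$ in $x_0+\Pi$ contains an arc $\{x_0+\rho d+\rho^2e:\rho\ge\rho_0\}$ with $\Pi=\operatorname{span}(d,e)$. □

In this section we count the inequalities of $P$ among the $q_i$. We write $q_i(x)=\|L_ix\|^2-\tau_i(x)$ with $\tau_i$ affine.

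**Lemma 2.** *In this situation $e\in0^+F$, and $F+\Pi$ is the set $S$ defined by those constraints which are constant along $\Pi$.*

**Proof:** Clearly $e\in0^+F$, so $q_i(x+te)=q_i(x)-\alpha_it$. Some $q_i$ which is not constant on the plane vanishes at infinitely many points of the arc, hence on all of it. For this index $\alpha_i=\|L_id\|^2>0$.

If $\alpha_i=0$, then $q_i(x_0+\rho d)\le0$ for large $\rho$, so $q_i$ is constant or decreases linearly along $d$. Hence for $y\in S$ and large $\rho$, locally uniformly in $y$,

$$x(y,\rho):=y+\rho d+\Big(\max_{\alpha_i>0}\ q_i(y+\rho d)/\alpha_i\Big)e\in F.$$

This gives $S\subset F+\Pi$, and the converse is clear. □

The objective in the next proof is modelled on Example 2 of [9]; see also [11].

**Proposition 2.** *If $F$ is FW, then* (B) *holds.*

**Proof:** Suppose $S=F+\Pi$ is not a polyhedron. Number the constraints so that $i=1$ maximizes $\|L_id\|^2/\alpha_i$ over $\alpha_i>0$. Put $\sigma(x)=(L_1d)^TL_1x/\|L_1d\|$. Then $\tau_1\ge\sigma^2$ on $F$, and $\tau_1/\sigma^2\to1$ at $x(y,\rho)$ as $\rho\to\infty$ with $y$ bounded.

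Within the affine hull of $S$, replace each constraint whose solution set is polyhedral by linear inequalities, and delete redundant constraints. A constraint with non-polyhedral solution set remains, say $q_2$. Since it is irredundant, there is $y_0\in S$ at which it alone is active.

Near $y_0$ the zero set of $q_2$ is a smooth hypersurface of the affine hull. It is not contained in $y_0+\ker L_2$, for otherwise $q_2\le0$ would define a slab. So there are $y^\nu\to y_0$ in $S$ with $q_2(y^\nu)=0$ and $L_2(y^\nu-y_0)\ne0$. We may assume that the directions of these vectors converge to a unit vector $n$.

Put $\ell(x)=-\nabla q_2(y_0)^T(x-y_0)$ and $\mu(x)=n^TL_2(x-y_0)$. Both are constant along $\Pi$, and $\ell\ge\mu^2$ on $F$. At $y^\nu$ we have $\mu\to0^+$ and $\ell/\mu^2\to1$. On $F$,

$$q:=\tau_1\ell-2\sigma\mu+\mu^2+1\ \ge\ (\sigma\mu-1)^2+\mu^2>0.$$

Choose $\rho_\nu\to\infty$ so that $\sigma\mu=1$ at $x(y^\nu,\rho_\nu)$. At these points $q\to0$, so $F$ is not *FW*. □

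## 4. Flag sequences

Use coordinates $(r,k)\in\mathbb R^p\times\mathbb R^l$, with the convention $r_{p+1}=k_0=1$. A *flag sequence* has positive coordinates with $r_j/r_{j+1}\to\infty$ for $1\le j\le p$ and $k_{j-1}/k_j\to\infty$ for $1\le j\le l$. Put $K_h=\{k:k_j=0\text{ for }j>h\}$. A flag sequence *of depth $h$* is a flag sequence in $\mathbb R^p\times K_h$. For integers $N\ge2$ let

$$R_N=\{r:\ r_j\ge Nr_{j+1},\ j\le p\},\qquad C_N=0^+R_N,$$

$$\Delta_N=\{k\ge0:\ k_{j-1}\ge Nk_j,\ j\le l\},\qquad U_N=\{k:\ 0<k_1<1/N,\ 0<k_{j+1}<k_j^N\ (1\le j<l)\}.$$

The set $U_N\subset\Delta_N$ is open and connected. For each $g\le l$ its closure contains points of $K_g$ with $k_g>0$. We also use $R_N$ and $C_N$ for final segments $(r_b,\dots,r_p)$ of $r$.

The parameter $N$ will be increased finitely often without notice. The letters $C,\delta$ denote positive constants which remain valid when this is done.

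**Lemma 3.** (a) *A sequence with no subsequence in a hyperplane has a subsequence which is a flag sequence in suitable affine coordinates.*

(b) *For large $N$, a polyhedron containing a flag sequence contains $R_N\times\Delta_N$, a nonzero linear form has no zero in $\operatorname{int}C_N$, and a nonzero polynomial has no zero in $U_N$.*

(c) *Let $E$ be a quadratic form which is nonnegative on some $C_N$. For large $N$ we have $E(r)\ge\delta r_ar_b$ on $C_N$ for every monomial $r_ar_b$ occurring in $E$.*

(d) *Let $B=\sum_{j\le a}r_jB_j(k)$ with $B_j$ affine. Suppose that for every $k\in\overline{U_N}\cap K_h$ the first nonzero $B_j(k)$, if any, is positive. Let $g$ be the least index such that some $r_jk_g$ occurs in $B$. If $g\le h$, then eventually $B\ge\delta r_ak_g$ along any flag sequence of depth $h$.*

**Proof:** (a) Apply the usual extraction of successive limit directions to the vectors $(x^\nu,1)$: take a limit direction, project orthogonally to it, and repeat. This yields a basis of the affine functions, positive along a subsequence, each infinitely larger than the next. Replace by $1$ the first basis element which occurs in the expansion of $1$.

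(b) In an affine function the first nonzero term dominates, in the order $r_1,\dots,r_p,1,k_1,\dots,k_l$. In a polynomial on $U_N$ the dominating monomial is found by minimizing the exponent of $k_l$, then that of $k_{l-1}$, and so on.

(c) Call an occurring monomial $r_ar_b$, $a\le b$, leading if no other $r_{a'}r_{b'}$ with $a'\le a$, $b'\le b$ occurs. Any other occurring monomial is at most $1/N$ times a leading one. It thus suffices to show that leading coefficients are positive. Put $r_j=N^{p-j}\rho^{w_j}$, with $w_j=2$ for $j\le a$, $w_j=1$ for $a<j\le b$, and $w_j=0$ otherwise. As $\rho\to\infty$, the leading monomial $r_ar_b$ dominates $E$.

(d) Define leading monomials $r_jk_{g'}$, $g'\le h$, in the same way. Their coefficients are positive, as is seen at a point of $\overline{U_N}\cap K_{g'}$ with $k_{g'}>0$. □

The next two lemmas express the rigidity of quadratic pieces without asymptotes.

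**Lemma 4.** *Let $f_t(r,k)$ be finitely many functions, quadratic in $r$, whose coefficients are rational in $k$ without poles in $U_N$. Let $A_t(\cdot\,;k)$ be their quadratic parts in $r$. Suppose there are asymptote-free sets $V_t$ with the following two properties for $k\in U_N$.*

- *The index $t$ is active at each $(r,k)\in V_t$.*
- *If $d\in\operatorname{int}C_N$ and $t$ is active at $(y+\rho d,k)$ for all large $\rho$, then these points eventually lie in $V_t$.*

*Then for large $N$ there is an index $o$ with $A_o\ge A_t$ on $C_N\times U_N$ for all $t$.*

**Proof:** For $d\in\operatorname{int}C_N$, let $Y_t$ be the set of $(y,k)\in\mathbb R^p\times U_N$ such that $t$ is active at $(y+\rho d,k)$ for all large $\rho$. These sets cover $\mathbb R^p\times U_N$. They are relatively closed: at a limit point, every half-line $\{(y+\rho d,k):\rho\ge\rho_0\}$ has distance $0$ from $V_t$, and so meets it. On $Y_t\cap Y_{t'}$ the two polynomials in $\rho$ coincide.

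1) Fix $k$, and suppose two different forms are maximal at $d$. If all maximal forms have the same gradient at $d$, then $d$ lies in the kernel of a nonzero difference $A_t-A_{t'}$.

Otherwise group the $Y_t$ according to $\nabla A_t(d)$. The coefficient of $\rho$ in $f_t(y+\rho d,k)$ is $\nabla A_t(d)^Ty+\text{const}$, so at least two groups have interior points in $\mathbb R^p$. For $t,t'$ in different groups, $Y_t\cap Y_{t'}$ lies in the zero set of $f_t-f_{t'}$ and in a hyperplane with normal $\nabla(A_t-A_{t'})(d)$. An algebraic set of codimension two does not disconnect $\mathbb R^p$. Hence for some such pair $f_t-f_{t'}$ vanishes on the whole hyperplane. The nonzero form $A_t-A_{t'}$ then vanishes on the parallel hyperplane through $0$, which contains $d$ by Euler's identity.

In both cases $d$ belongs to one of finitely many proper subspaces. By Lemma 3(b), a single form is therefore strictly maximal on $\operatorname{int}C_{N'}$, for some $N'$ depending on $k$.

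2) Put two indices in the same class if their forms agree identically in $k$. For large $N$, forms of different classes differ at every $k\in U_N$. Take a generic $d\in\operatorname{int}C_N$, so that different classes give different rational functions $A_t(d;\cdot)$.

For each class consider the set of $k\in U_N$ for which the $Y_t$ of that class cover $\mathbb R^p\times\{k\}$. These sets are relatively closed, and their union is dense. They are disjoint, since at a common point two functions $f_t(\cdot,k)$ from different classes would coincide. By connectedness one of them is $U_N$. So the same class is maximal at $d$ for all $k\in U_N$. Now apply 1) at one value of $k$, and use continuity in $d$. □

**Lemma 5.** (a) *Let $V$ be an asymptote-free subset of the graph of a quadratic $\varphi$ with quadratic part $\Phi$. Suppose $V$ contains the graph over $O+[\rho_0,\infty)d$, with $O\neq\emptyset$ open. If $\Phi(d)=0$, then $\nabla\Phi(d)=0$.*

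(b) *Let $V_\tau$ be finitely many asymptote-free subsets of graphs of quadratic maps $(\varphi_\tau,\psi_\tau)$ into $\mathbb R^2$, with quadratic parts $(\Phi_\tau,\Psi_\tau)$. Let $S>0$ and $T$ be continuous on an open set $O$. Suppose that for each $d\in O$ there is $\tau$ such that $(\Phi_\tau,\Psi_\tau)(d)=(S,T)(d)$ and $V_\tau$ has a point over $\rho d$ for all large $\rho$. Then $T/S$ takes finitely many values.*

**Proof:** (a) We have $\varphi(y+\rho d)=\varphi(y)+\rho\ell(y)$, where $\ell$ is affine with gradient $\nabla\Phi(d)$. If this is nonzero, take $y\in O$ and $\eta$ with $\nabla\Phi(d)^T\eta=1$. The points of $V$ over $y+\eta/\rho+\rho d$ approach the line $\{(y+\rho d,\ \varphi(y)+\rho\ell(y)+1)\}$, which misses the graph.

(b) By Baire's theorem, every nonempty open subset of $O$ contains a ball on which one $\tau$ and one threshold for $\rho$ work. For $d$ in this ball put $c=T(d)/S(d)$. Apply (a) to the image of $V_\tau$ under $(w,s,v)\mapsto(w,v-cs)$. This gives $\nabla(\Psi_\tau/\Phi_\tau)(d)=0$, so $\Psi_\tau=c_\tau\Phi_\tau$ for a constant $c_\tau$. Hence $T/S$ takes finitely many values on a dense set, and thus on $O$. □

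## 5. Maxima of quadratic functions

No convexity is assumed in this section.

**Theorem 1.** *Let $f=\max_tf_t$ be a maximum of finitely many quadratic functions, and let $P$ be a polyhedron. The following are equivalent:*

(i) *For every quadratic $q$ and every polyhedron $Q\subset P$, the infimum of $f+q$ on $Q$ is attained if it is finite.*

(ii) *All sets $X_I=\{x\in P: f_t(x)=f(x)\text{ for }t\in I\}$ are asymptote-free.*

We prove this by eliminating the fastest variables of a flag sequence. Only part of the information on the sets $X_I$ survives an elimination, and the following statement records that part.

**Proposition 3.** *Let $f=\max_tf_t$ with finitely many quadratics $f_t$ on $\mathbb R^p\times\mathbb R^l$. Let $0\le h\le l$ and $\gamma\in\mathbb R$. Suppose asymptote-free sets $V_I$ are given for all nonempty index sets $I$, such that for some $N$:*

- (H1) *All $t\in I$ are active on $V_I$.*
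- (H2) *If $k\in U_N$, $r\in R_N$, and all $t\in I$ are active at $(r,k)$, then $(r,k)\in V_I$. When $p\ge1$, a bounded set of $r$ depending on $k$ may be excepted.*
- (H3) *$f>\gamma$ at all points of $V_I$ with $k\in K_h$.*

*Then $\liminf f(x^\nu)>\gamma$ for every flag sequence $x^\nu$ of depth $h$.*

**Proof:** We repeatedly use the following consequence of Definition 1.

(∗) Let $Q\subset\mathbb R^p$ be a polyhedron. If some member of a given family of the $V_I$ meets $Q\times\{k\}$ for each $k\in U_N$, then the same holds for each $k\in\overline{U_N}$.

We use induction on $p$. For $p=0$, (∗) and (H3) give $f(0)>\gamma$, and $x^\nu\to0$. Let $p\ge1$, and write $s=r_1$, $r'=(r_2,\dots,r_p)$.

1) *How the induction hypothesis is used.* Let $a\ge1$ and $u=(r_{a+1},\dots,r_p)$. Suppose that $f\ge B+f'(u,k)$, where:

- $B$ satisfies the sign hypothesis of Lemma 3(d), and $B(\cdot,0)=0$;
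- $f'$ is a maximum of quadratics with asymptote-free sets $V'_J$ satisfying (H1) and (H2);
- each point of $V'_J$ is the projection of a point of some $V_I$ at which $f=B+f'$.

Then the conclusion holds. Indeed, if $B$ vanishes for $k\in K_h$, then $f'$ satisfies (H3). Otherwise let $1\le g\le h$ be as in Lemma 3(d). Then $f'$ satisfies (H3) with $g-1$ in place of $h$. Replacing $k_g,\dots,k_h$ by $0$ along $x^\nu$ changes $f'$ by $O(r_{a+1}k_g)$, which is outweighed by $B\ge\delta r_ak_g$.

2) *The variable $s$ enters linearly.* Let $A_t$ be the quadratic part of $f_t$ in $r$. Lemma 4 gives $o$ with $A_o\ge A_t$ on $C_N$. For $d\in\operatorname{int}C_N$, (∗) shows that $f(\rho d,0)>\gamma$ for arbitrarily large $\rho$. Hence $A_o\ge0$ on $C_N$.

If $A_o$ involves $s$, then $f\ge\delta sr_p-Cs\to\infty$ along $x^\nu$ by Lemma 3(c). Otherwise every $t$ for which $A_t$ involves $s$ satisfies $f_t-f_o\le-\delta sr_p+Cs<0$ on $R_N\times\Delta_N$, and may be discarded. We may thus assume

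$$f_t=s\Lambda_t(k)+c_t(r',k),\qquad \Lambda_t\text{ affine},\qquad\beta_t:=\Lambda_t(0).$$

Put $I_+=\{t:\beta_t>0\}$ and $I_-=\{t:\beta_t\le0\}$.

Suppose $I_+=\emptyset$. Let $\Lambda_*$ be the largest of the $\Lambda_t$ on $U_N$, and let $f'$ be the maximum of the $c_t$ with $\Lambda_t=\Lambda_*$. For fixed $r'$, fixed $k\in U_N$ and large $s$, only these indices are active. So the projections of their sets $V_I$ satisfy (H1) and (H2). Applying (∗) to half-lines in the $s$-direction gives $\Lambda_*\ge0$ on $\overline{U_N}\cap K_h$, and in particular $\Lambda_*(0)=0$. Now 1) applies with $B=s\Lambda_*$.

Let $I_+\ne\emptyset$ from now on. If $A_t=A_o$ for some $t\in I_+$, then $f\ge\beta_ts-o(s)\to\infty$ along $x^\nu$. So we may assume that $o\in I_-$, that $p\ge2$, and that $A_o>A_t$ on $\operatorname{int}C_N$ for all $t\in I_+$.

3) *The wall.* Fix $\kappa$ with $0<\kappa<\min_{I_+}\beta_t$. For $k\in\Delta_N$ the function $s\mapsto f-\kappa s$ has a unique minimizer $\sigma(r',k)$. It is the only value of $s$ at which both $I_+$ and $I_-$ contain an active index. We call the graph of $\sigma$ the wall.

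A *pair* is an element of $I_+\times I_-$. For each pair $(t,t')$ form the convex combination of $f_t-\kappa s$ and $f_{t'}-\kappa s$ which is free of $s$. Its weights are positive and rational in $k$. It is maximal among all such combinations exactly when $t$ and $t'$ are both active on the wall.

For $d\in\operatorname{int}C_N$, the value $\sigma(y+\rho d,k)$ grows like a positive multiple of $\rho^2$, because $A_o(d)>A_t(d)$ for $t\in I_+$. So (H2) applies on the wall over these half-lines, and Lemma 4 applies to the combinations, with the projections of the $V_{\{t,t'\}}$. Let $(i,j)$ be the pair it provides. Define

$$W=\frac{f_i-f_j}{\beta_i-\beta_j},\qquad L=f_i-\beta_iW,\qquad f_t=L+\beta_tW+e_t.$$

Then $e_i=e_j=0$, and $L\le f$ is a convex combination of $f_i$ and $f_j$. On $R_N\times\Delta_N$,

$$W=s\Lambda(k)-D(r')+O(r_2),\qquad e_t=s\lambda_t(k)+E_t(r')+O(r_2).$$

Here $D,E_t$ are quadratic forms, $\Lambda(0)=1$, $\lambda_t(0)=0$, and the remainders do not involve $s$.

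By the choice of the pair, $i$ and $j$ are maximal among the functions $s\Lambda_t(k)+A_t(r')$ at $s=D/\Lambda$. Thus $D>0$ on $\operatorname{int}C_N$, and

$$\lambda_tD/\Lambda+E_t\le0\quad\text{on }C_N\times U_N. \tag{2}$$

Letting $k\to0$ gives $E_t\le0$ on $C_N$. At $s=D/\Lambda$, the maxima of $f_t-L$ over $I_+$ and over $I_-$ are both $O(r_2)$. Their difference increases in $s$ with slope at least $\delta$. Hence

$$\sigma=D/\Lambda+O(r_2)\quad\text{on }R_N\times U_N. \tag{3}$$

4) *The wall is parabolic.* Let $r_b$ be the first variable occurring in $D$. Let $d^*=(N^{b-2},\dots,N,1,0,\dots,0)$ in the coordinates $r'$. We claim that $r_b^2$ occurs in $D$.

Otherwise $D(y+\rho d^*)=D(y)+\rho\ell(y)$, where the linear form $\ell\neq0$ is nonnegative on $C_N$, hence unbounded above on $R_N$. Fix $k\in U_N$ and an open set $O\subset R_N$ on which $\ell$ is very large. By (3), for $y\in O$ the wall over $y+\rho d^*$ has a very large finite slope in $\rho$, and it eventually lies in $R_N$.

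By Baire's theorem, one set $V_{\{t,t'\}}$ contains the wall over $O'+[\rho_0,\infty)d^*$, for a nonempty open $O'\subset O$. At our fixed $k$, this set lies in the graph of the quadratic obtained by solving $f_t=f_{t'}$ for $s$. By Lemma 5(a) the slope is a constant which depends only on the pair. This is impossible when $\ell$ is large enough on $O$. Therefore

$$\delta r_b^2\le D\le Cr_b^2\quad\text{on }C_N.$$

Call $t$ *steep* if $\lambda_t\ne0$ or if $E_t$ contains a monomial in $r_2,\dots,r_b$ alone. For steep $t$ and $k\in U_N$ there is $\delta(k)>0$ with

$$\lambda_tD/\Lambda+E_t\le-\delta(k)r_b^2\quad\text{on }C_N. \tag{4}$$

If such a monomial occurs, this follows from Lemma 3(c) and $\lambda_t=O(1/N)$. If not, (2) at $d^*$ gives $\lambda_t<0$ on $U_N$.

5) *The intermediate variables.* Write

$$e_t=s\lambda_t(k)+E_t(r')+\sum_{2\le a<b}r_a\mu_{ta}(k)+O(r_b),$$

with $\mu_{ta}$ affine. Call $t$ *neutral* if $\lambda_t=0$ and $E_t=0$. Order the vectors $\mu_t=(\mu_{ta})_a$ lexicographically, comparing entries on $U_N$.

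Replace $(i,j)$ by a pair of neutral indices which maximizes

$$\big((\beta_i-\kappa)\mu_j+(\kappa-\beta_j)\mu_i\big)/(\beta_i-\beta_j),$$

and redefine $W,L,e_t$ accordingly. This leaves $\Lambda,D,\lambda_t,E_t$ unchanged and subtracts from $\mu_t$ an affine function of $\beta_t$. Comparison with the pairs $(t,j)$ and $(i,t)$ now shows that $\mu_t\le0$ lexicographically for every neutral $t$.

*Claim. Suppose $t$ is not steep, the first variable in $e_t$ is $r_a$ with $a<b$, and $E_t$ does not involve $r_a$. Then $\mu_{ta}<0$ on $U_N$.*

Suppose instead that $\mu_{ta}>0$, and fix $k\in U_N$. In the coordinates $r'$ let $n=(M^{a-2},\dots,M,1,0,\dots,0)$, with $M\ge N$ so large that $\mu_{t'}^Tn\le0$ for all neutral $t'$. For $d\in\operatorname{int}C_N$ consider the points

$$s=\rho^2S,\qquad r'=\rho d+\rho^2Tn,\qquad T>0.$$

If $E_{t'}$ involves one of $r_2,\dots,r_a$, then $(f_{t'}-L)/\rho^2\to-\infty$ locally uniformly in $(S,T)$, by Lemma 3(c). For the other indices, $(f_{t'}-L)/\rho^2$ is affine in $(S,T)$, with gradient independent of $\rho$ and $d$. It converges to

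$$g_{t'}=\beta_{t'}\omega+\lambda_{t'}S+(\mu_{t'}^Tn)T+E_{t'}(d),\qquad \omega=\Lambda S+cT-D(d),$$

where $c$ is a constant. On the line $\omega=0$ we have $g_i=g_j=0$ and

$$g_{t'}=(\lambda_{t'}D/\Lambda+E_{t'})(d)+\theta_{t'}T$$

with constants $\theta_{t'}$. The first term is negative unless $t'$ is neutral, and in that case $\theta_{t'}\le0$. On the other hand $\theta_t=\mu_{ta}>0$.

So there is a first point $(S(d),T(d))$ of the line, with $T(d)>0$, at which a function with $\theta_{t'}>0$ reaches $0$. It depends continuously on $d$. At this point $\max g_{t'}$ has a vertex, meaning three active indices with affinely independent gradients.

For large $\rho$, the function $(f-L)/\rho^2$ has a vertex tending to this point. To see this, subtract a linear function whose gradient is interior to the triangle of the three gradients, and take an extreme point of the set of minimizers.

As $d\to d^*$ we have $T(d)\le-E_t(d)/\mu_{ta}\to0$, while $S(d)\to D(d^*)/\Lambda>0$. Let $O$ be the set of $d\in\operatorname{int}C_N$ with $S(d)>Nn_2T(d)$. For $d\in O$ the vertices eventually lie in $R_N$, hence in $V_\tau$ for an active triple $\tau$. One triple serves for all large $\rho$, since being active at its vertex is a system of polynomial inequalities in $\rho$.

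The sets $\{(w,s,v):(s,w+vn,k)\in V_\tau\}$ are asymptote-free. They lie in graphs of quadratic maps $w\mapsto(s,v)$, by affine independence. By Lemma 5(b), $T/S$ takes finitely many values on $O$. But it is positive and tends to $0$ as $d\to d^*$. This proves the claim.

6) *Elimination of $z=(r_1,\dots,r_{b-1})$.* Let $u=(r_b,\dots,r_p)$, and let $I_0$ be the set of $t$ for which $e_t$ does not involve $z$. It contains $i$ and $j$. Given $k\in U_N$, $u\in R_N$ and $M\ge N$, consider the point of the wall with

$$r_a=M^{b-a}r_b\quad(2\le a<b). \tag{5}$$

We choose $M$ large depending on $k$, and then $r_b$ large. By (3), $s\ge Mr_2$, so (H2) applies. We show that all active indices belong to $I_0$.

For $t\in I_0$ we have $e_t\le Cr_b$, with $C$ independent of $M$. For $t\notin I_0$, the quotient $e_t/r_b$ is as negative as we please. For steep $t$ this follows from (3) and (4). Otherwise let $r_a$ be the first variable in $e_t$. Then either $e_t\le-\delta r_ar_p+Cr_a\le-r_a$, or $e_t\le\mu_{ta}(k)r_a+Cr_{a+1}$ with $\mu_{ta}(k)<0$ by the claim.

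An active index $t$ satisfies $\beta_tW+e_t\ge\max(\beta_iW,\beta_jW)$. Both $I_+$ and $I_-$ contain an active index, so $|W|\le C'r_b$. Hence $e_t\ge-C''r_b$ for every active $t$, with $C''$ independent of $M$. This forces $t\in I_0$.

For any pair $\pi=(t,t')$ put

$$f_\pi=\frac{\beta_tf_{t'}-\beta_{t'}f_t}{\beta_t-\beta_{t'}}=L+e_\pi\le f.$$

The weights in this convex combination are constant. For pairs in $I_0$ we have $f_\pi=B+f'_\pi(u,k)$, with the common term $B=L-L|_{z=0}$. Let $f'$ be the maximum of these $f'_\pi$. For a set $J$ of such pairs, let $V'_J$ be the projection of $V_I$, where $I$ consists of the indices with positive weight in some $\pi\in J$.

On $V_I$ we have $f_\pi=f$ for $\pi\in J$, which gives (H1) and $f=B+f'$. At the point (5) some pair in $I_0$ is active. So $\pi$ is active for $f'$ exactly when its indices of positive weight are active for $f$. This gives (H2).

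7) *Signs.* Let $H(r')$ be the quadratic part of $L$ in $r$. Apply (∗) to the sets $V_{\{t,t'\}}$ and the polyhedra $\{r:r'\in[\rho_0,\infty)d\}$, where $d\in\operatorname{int}C_N$. At $k=0$ we get $\gamma<f_\pi\le H(d)\rho^2+O(\rho)$ for arbitrarily large $\rho$. Thus $H\ge0$ on $C_N$.

Suppose $H$ contains a monomial in $r_2,\dots,r_b$ alone. Then $H\ge\varepsilon D$ for some $0<\varepsilon\le\beta_i$, and $f\ge L+\varepsilon W\ge\varepsilon s-o(s)\to\infty$ along $x^\nu$.

Otherwise let $a\le b-1$ be the largest index such that $H$ is free of $r_1,\dots,r_a$. Write

$$L=\sum_{n\le a}r_nB_n(k)+H+O(r_{a+1}).$$

Fix $y\in R_N$ in the variables $r_{b+1},\dots,r_p$, and let

$$Q_M=\{r:\ (r_{b+1},\dots,r_p)=y,\ \ r_n\ge Mr_{n+1}\text{ for }n\le b\}.$$

On $Q_M$ we have $H=O(r_{a+1})$, uniformly in $M\ge N$. By 6) and (∗), for each $k\in\overline{U_N}\cap K_h$ there are $r\in Q_M$ and a pair $\pi$ in $I_0$ with

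$$\gamma<f_\pi(r,k)\le\sum_{n\le a}r_nB_n(k)+Cr_{a+1}.$$

Letting $M\to\infty$ shows that the first nonzero $B_n(k)$ is positive. By Lemma 3(d) the sum is eventually nonnegative along $x^\nu$.

If $a<b-1$, then $H$ involves $r_{a+1}$, and $f\ge L\ge\delta r_{a+1}r_p-Cr_{a+1}\to\infty$. If $a=b-1$, the sum is $B$. Then either $B(\cdot,0)\ne0$ and $f\ge L\ge\delta r_{b-1}-Cr_b\to\infty$, or $B(\cdot,0)=0$ and 1) applies. □

**Proof of Theorem 1:** If some $X_I$ has a polyhedral asymptote, take $Q'$ and $a$ from Lemma 1(b). Then $f-|I|^{-1}\sum_{t\in I}f_t+a$ is positive on $P\cap Q'$ with infimum $0$, so (i) fails.

Assume (ii). Adding $q$ to all $f_t$ and replacing $P$ by $Q$ preserves (ii). So suppose $\gamma=\inf_Pf$ is finite and not attained. Restrict everything to an affine subspace of least dimension which contains a minimizing sequence. By Lemma 3(a),(b) there is a minimizing flag sequence, and $P\supset R_N\times\Delta_N$. Proposition 3, with $V_I=X_I$ and $h=l$, gives a contradiction. □

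## 6. Hereditary Frank-and-Wolfe sets

**Theorem 2.** *Let the system* (1) *be regular. Then $F$ is hereditarily FW if and only if* (A) *and* (B) *hold. Both conditions are necessary also without regularity.*

**Proof:** Necessity is Propositions 1 and 2. Assume (A) and (B), and suppose a quadratic $q$ has a finite unattained infimum on $F\cap Q$. Let $Z$ be an affine subspace of least dimension which contains a minimizing sequence $x^\nu$. We may assume that $x^\nu$ is a flag sequence in coordinates $(r,k)$ on $Z$, and that $R_N\times\Delta_N\subset P\cap Q$. Since $F\cap Q$ is closed, $p\ge1$. Write $s=r_1$ and $y=(r',k)$.

1) The direction $e$ of the $s$-axis belongs to $0^+(F\cap Q)$. So on $Z$ we have $q_i=c_i(y)-\alpha_is$ with $\alpha_i\ge0$. Since $q(x^\nu)$ is bounded, $q=s\ell(y)+q_0(y)$ with $\ell$ affine. Since $q$ is bounded below, $\ell(y^\nu)\ge0$. Put

$$G(y)=\max\Big(Nr_2,\ \max_{\alpha_i>0}c_i(y)/\alpha_i\Big).$$

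If $G(y^\nu)\le N'r_2^\nu$ along a subsequence, lowering $s^\nu$ to $N'r_2^\nu$ gives a minimizing sequence in a hyperplane of $Z$. This is excluded, so $G(y^\nu)/r_2^\nu\to\infty$. We may take $s^\nu=G(y^\nu)$.

Let $b$ be the least index such that $r_b^2$ occurs in some $c_i$. It exists, since otherwise $G=O(r_2)$. By convexity, $r_2,\dots,r_{b-1}$ enter all $c_i$ linearly with constant coefficients. Hence $G=O(r_b^2+r_2)$, and $r_2=o(r_b^2)$ along the sequence. Consequently $r_b^2$ occurs in no $c_i$ with $\alpha_i=0$, and $G\sim ar_b^2$ along the sequence for a constant $a>0$.

2) We show that all constraints with $\alpha_i=0$ hold on $R_N\times\Delta_N$. They have the form

$$c_i=\sum_{2\le j\le b}b_{ij}r_j+\tilde c_i(r_{b+1},\dots,r_p,k).$$

Since the convex function $\tilde c_i$ has an affine minorant, the first nonzero $b_{ij}$ is negative.

Let $d^*=(N^{b-2},\dots,N,1,0,\dots,0)$ in the coordinates $r'$. The constraints with $\alpha_i=0$ do not increase along $d^*$, while $G$ grows quadratically. So $\Pi=\operatorname{span}(e,d^*)$ is a parabolic plane. By (B) and Lemma 3(b), $F+\Pi\supset R_N\times\Delta_N$. This settles the constraints with all $b_{ij}=0$. Those with some $b_{ij}\ne0$ and no quadratic part in $r$ hold for large $N$.

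It remains to show that the set $J$ of indices with $\alpha_i=0$ and a nonzero quadratic part in $r$ is empty. For $i\in J$ the set $(\nabla^2q_i)F$ is unbounded. Summing the directions given by regularity, we find $d_0\in0^+F$ with $q_i(x+td_0)=q_i(x)-\theta_it$ for all $i$, and $\theta_i>0$ for $i\in J$.

Suppose $J\ne\emptyset$. Let $x(w)\in Z$ have coordinates $s=0$, $r'=w$, $k=0$, and put

$$v(w)=\max_{i\in J}\frac{q_i(x(w))}{\theta_i},\qquad s(w)=\max_{\alpha_j>0}\frac{q_j(x(w))-\theta_jv(w)}{\alpha_j}.$$

The limits $T(d)=\lim v(\rho d)/\rho^2$ and $S(d)=\lim s(\rho d)/\rho^2$ are continuous. We have $T>0$ on $\operatorname{int}C_N$, $T(d^*)=0$ and $S(d^*)=a$.

Let $d\in\operatorname{int}C_N$ with $S(d)>0$, and let $w=\rho d$ with $\rho$ large. Then $x(w)+s(w)e\in R_N\times\Delta_N$, and so $x(w)+s(w)e+v(w)d_0\in F_{\{i,j\}}$ for maximizing indices $i,j$. The sets

$$\{(w,s,v):\ x(w)+se+vd_0\in F_{\{i,j\}}\},\qquad i\in J,\ \alpha_j>0,$$

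are asymptote-free by (A), and they lie in graphs of quadratic maps. By Lemma 5(b), $T/S$ takes finitely many values, which fails as $d\to d^*$. Thus $J=\emptyset$.

It follows that $(G(y),y)\in F\cap Q$ for all $y\in Y:=R_N\times\Delta_N$. So $\ell G+q_0$ has a finite unattained infimum on $Y$, with minimizing sequence $y^\nu$.

3) We show that $\ell$ is constant. A related reduction for one constraint appears in [8, Lemma 4.2].

Suppose the first variable in $\ell$ is $r_j$. Halving $r_j^\nu$ lowers $\ell G$ by at least $\delta r_jr_b^2$, and changes $q_0$ by $O(r_jr_2)$. The values then tend to $-\infty$, which is impossible.

So $\ell=\ell_0+\lambda(k)$ with $\lambda$ linear. Replacing $k^\nu$ by $k\in\Delta_N$ changes the value by

$$\big(\lambda(k)-\lambda(k^\nu)\big)G(y^\nu)+O\big(r_2^\nu\|k-k^\nu\|\big).$$

Suppose the first variable in $\lambda$ is $k_g$. If its coefficient is negative, a fixed $k\in\operatorname{int}\Delta_N$ drives the values to $-\infty$. If it is positive, setting $k_g,\dots,k_l$ to $0$ gives a minimizing sequence in a hyperplane of $Z$. Hence $\ell$ is a constant $\ell_0\ge0$.

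4) Now $\ell_0G+q_0$ is a single quadratic or a maximum of quadratics with the same active sets as $G$. These are projections of the sets $F_I\cap Z\cap\{y\in Y,\ s\ge Nr_2\}$, or of the same sets with $s=Nr_2$. They are asymptote-free by (A). By Theorem 1 the infimum on $Y$ is attained, a contradiction. □

**Corollary 1.** *Suppose each set $\{q_i\le0\}$ is a solid ellipsoid or elliptic paraboloid, so that it contains no line. The following are equivalent:*

(i) *$F$ is hereditarily FW.*

(ii) *Concave quadratics attain their finite infima on all polyhedral sections of $F$.*

(iii) *No stratum of $F$ has a polyhedral asymptote.*

**Proof:** Every $q_i$ strictly decreases along every nonzero direction of recession. Hence the system is regular, and (B) holds by Lemma 2. Apply Proposition 1 and Theorem 2. □

**Remark 1.** For fixed $P$ and fixed Hessians, regularity holds for all linear terms $b_i^Tx$ outside a proper algebraic set. Indeed, put $K=0^+P\cap\bigcap_i\ker\nabla^2q_i$, and suppose the $b_i$ are in general position on the span of every face of $K$. If $F$ is unbounded, take $0\ne d\in0^+F$ and the face of $K$ which contains $d$ in its relative interior. The $b_i$ vanishing at $d$ are independent on the span of that face. So $d$ can be moved within the face to make all $b_i^Td$ negative.

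## 7. Examples

**Example 7.1.** Each of the two classical counterexamples violates one of our conditions. For the product of two parabolic regions [9], the plane of the first factor violates (B). For the set $\{x_2^2\le x_1,\ x_3^2\le x_1+1\}$ of [1], the stratum where both constraints are active has the plane $x_2=x_3$ as an asymptote. □

The following lemma is convenient for verifying (A). Call $\varphi$ *superlinear* on $V'$ if it is continuous and $\varphi(y)/\|y\|\to+\infty$ as $\|y\|\to\infty$ in $V'$.

**Lemma 6.** *Let $V'$ be asymptote-free and $\varphi\le\psi$ on $V'$. Suppose $\varphi$ is superlinear or identically $-\infty$, and $\psi$ is superlinear or identically $+\infty$. Then $V=\{(s,y):y\in V',\ \varphi(y)\le s\le\psi(y)\}$ is asymptote-free.*

**Proof:** Let $(s^\nu,y^\nu)\in V$ approach a polyhedron $Q$ with projection $Q'$. If $y^\nu$ has a cluster point, the fibre of $V$ over it is a polyhedron at distance $0$ from $Q$, and so meets $Q$.

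Otherwise $V'\cap Q'$ is unbounded, as is seen by intersecting $Q'$ with remote half-spaces. The fibre of $Q$ over $y\in Q'$ is an interval whose finite endpoints are $O(1+\|y\|)$. If $\varphi$ is finite, then $s^\nu/\|y^\nu\|\to\infty$, so the upper endpoint is $+\infty$. In every case the fibres of $Q$ and $V$ meet over large $y\in V'\cap Q'$. □

**Example 7.2.** Let $P_0=\{u\in\mathbb R^n_+:u_j\ge2u_{j+1},\ j<n\}$ and $W_j=u_j-u_{j+1}^2$. Consider

$$F=\{(u,t):\ u\in P_0,\ \ t\ge2\|u\|^2\pm W_j(u),\ j=1,\dots,n-1\}.$$

All $2(n-1)$ paraboloids are active along an unbounded curve. Nevertheless $F$ is hereditarily *FW*.

Indeed, consider a stratum which prescribes at most one sign for each index, and let $j^*$ be its largest index. It bounds $u_{j^*}$ on one side by $u_{j^*+1}^2\pm\max_{j>j^*}|W_j|$, an empty maximum being $0$. For $j<j^*$ it places $u_j$ between, or on one of, the values $u_{j+1}^2\pm|W_{j^*}|$. A stratum prescribing both signs for some index has $u_j=u_{j+1}^2$ for all $j$. All these bounds, and the bound for $t$, are superlinear in the later variables. So Lemmas 1 and 6 give (A), and Corollary 1 applies. □

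**Example 7.3.** Regularity cannot be omitted in Theorem 2. Let $u=(x,w,s,y)$, and put

$$S=\{u:1\le y\le s\le w\le x,\ s^2\le x\},\qquad S_0=\{u\in S:x=s^2\},$$

$$g_1=xs-w^2,\qquad g_2=-g_1,\qquad g_3=wy-s^2+1,\qquad g=\max_ig_i\ge0.$$

The set $F=\{(u,t):u\in S,\ t\ge2\|u\|^2+g(u)\}\subset\mathbb R^5$ has four convex quadratic constraints.

1) *$F$ is not FW.* The quadratic $q=4(t-2\|u\|^2)+s-y^2$ is at least $4g+s-y^2$ on $F$. This is positive if $g\ge s^2$. If $g<s^2$, then

$$y^2(s^3-g)\le y^2w^2<(s^2+g)^2\le s^4+3s^2g,$$

so $y^2<s+4g/s$ and again $q>0$. But $q\to0$ along the curve $x=s^2$, $w=s^{3/2}$, $y=\eta(s):=(s^2-1)s^{-3/2}$, $t=2\|u\|^2$.

2) *Condition* (B) *holds.* By the proof of Lemma 2, a parabolic plane is spanned by the $t$-axis and a nonzero direction of recession of $S$. That direction increases $x$, so no quadratic constraint is constant along the plane.

3) *Condition* (A) *holds.* By Lemma 6, $S$ and $S_0$ are asymptote-free, and it suffices to treat the sets $X$ cut out of $S$ or $S_0$ by equations $g_i=g$, $i\in I$. Let $u^\nu\in X$ approach a polyhedron $Q$. Since $X$ is closed, we may assume $x^\nu\to\infty$. We pass to subsequences freely.

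If $x/w$ or $w/s$ stays bounded, the sequence enters a polyhedron $\{R\le x\le cw\}$ or $\{R\le x,\ w\le cs\}$. For large $R$, only $g_2$, respectively only $g_1$, is active on the part of $S$ in this polyhedron. There $X$ coincides with $S$ or $S_0$, and so it meets $Q$.

Now let $x/w\to\infty$ and $w/s\to\infty$. The inequalities of $Q$ involving $x$ or $w$ hold wherever both ratios are large in $S$. The others define a polyhedron $Q'$ which $(s^\nu,y^\nu)$ approaches. We need points of $X$ over $Q'$ at which both ratios are large.

If $(s^\nu,y^\nu)$ converges, then $X$ is cut out of $S$, and eventually $g_3(u^\nu)>0$. Over the limit, take $w$ large and choose $x$ so that $g_1/g_3$ has the same value as at one such $u^\nu$.

If $s^\nu\to\infty$, consider the projection of $X$ to $\{1\le y\le s\}$ for large $s$.

- For $I\supset\{1,2\}$ it is $\{y\le\eta(s)\}$, except that it is $\{y=\eta(s)\}$ when also $3\in I$ and $X\subset S_0$. Lift with $g_1=0$, taking $w=(s^2-1)/y$ if $3\in I$ and $w=s^{3/2}$ otherwise.
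- For the other $I$ containing $3$, with $X\subset S_0$, it is $\{y\ge\eta(s)\}$. Indeed $|g_1|\ge y|w-s^{3/2}|$ on $S_0$, so $g_3\ge|g_1|$ forces $g_3\ge0$ at $w=s^{3/2}$. Conversely, the intermediate value theorem gives a lift with $\frac12\le ws^{-3/2}\le2$.
- In the remaining cases there is no restriction. If $3\notin I$, lift with $x=s^2$ and $ws^{-3/2}\in\{\frac12,2\}$. If $3\in I$, lift with $w=s^2$ and $g_1=\pm g_3$.

Along all these lifts both ratios tend to infinity with $s$. The projections are asymptote-free by Lemma 6, because $\eta^{-1}$ is superlinear. So they meet $Q'$ at arbitrarily large $s$, and $X$ meets $Q$. □

Thus systems which are not regular admit a further obstruction to attainment. We do not characterize the hereditary property for such systems.
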